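# Beating the Median Trick: Confidence, Privacy and Replicability at Square-Root Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard way to make a statistical algorithm reliable is to run it on disjoint batches and aggregate the answers. This multiplies its sample size by $\log(1/\delta)$ for confidence $1-\delta$, by $1/\varepsilon$ for $\varepsilon$-differential privacy, and by $1/\rho^2$ for $\rho$-replicability. Smaller overheads have been obtained for individual problems. We determine the optimal overheads in general. Suppose an algorithm uses $m$ samples and succeeds with probability $2/3$ even when the data distribution is shifted by $\kappa$ in relative entropy. We show that the center of its outputs on overlapping subsamples reaches confidence $1-\delta$ with $O(m\sqrt{\log(1/\delta)}+\log(1/\delta)/\kappa)$ samples, for any domain and any metric on the outputs. For hypothesis tests, we also obtain privacy with $O(m/\sqrt{\varepsilon}+1/(\kappa\varepsilon))$ samples and replicability with $O(m/\rho+1/(\kappa\rho^2))$ samples. All three bounds are optimal up to constant factors, and tolerance to shifts is necessary for high confidence.

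## 1 Introduction

Algorithms for learning, estimation and testing are usually designed to succeed with probability $2/3$, and stronger guarantees are added afterwards by a generic reduction. The *median trick* runs the algorithm on $O(\log(1/\delta))$ disjoint batches and returns a central answer [1, 2, 3]. *Sample-and-aggregate* makes a test private by taking a noisy vote over $O(1/\varepsilon)$ batches [4]. A vote over about $1/\rho^2$ batches, compared with a random threshold, makes it replicable [5]. Each reduction pays the full sample size $m$ for every batch. This is costly when $m$ grows with the dimension of the problem.

The cost can sometimes be avoided. For identity, closeness and independence testing of discrete distributions, the terms that depend on the domain size grow at most like $\sqrt{\log(1/\delta)}$ [6, 7]. Similar savings have been found for private testers [8] and replicable testers [9, 10, 11]. These results analyze statistics tailored to their problems. To our knowledge, the general question has remained open: when can batching be beaten, and by how much?

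Some condition is needed. If the answer is revealed only by an event of probability $1/m$, then $\Omega(m\log(1/\delta))$ samples are required just to see that event. Such a problem is fragile, because a shift of order $1/m$ in the distribution erases the answer. We show that fragility is the only obstacle to a square-root overhead.

**Our contributions:** Call an algorithm *$\kappa$-robust* if it remains correct for $P$, with probability $2/3$, on i.i.d. samples from any $Q$ with $\mathrm{KL}(Q\|P)\le\kappa$. Given any $\kappa$-robust algorithm that uses $m$ samples, with $\kappa\le1$, we obtain the following sample sizes up to constants.

| Guarantee | Disjoint batches | This work |
|---|---|---|
| Confidence $1-\delta$, any output metric | $m\log(1/\delta)$ | $m\sqrt{\log(1/\delta)}+\log(1/\delta)/\kappa$ |
| $\varepsilon$-private test | $m/\varepsilon$ | $m/\sqrt\varepsilon+1/(\kappa\varepsilon)$ |
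| $\rho$-replicable test | $m/\rho^2$ | $m/\rho+1/(\kappa\rho^2)$ |

We construct a problem for which every term in the last column is necessary. Every algorithm with success probability $3/4$ is $\Omega(1/m)$-robust, so the classical bounds are the most fragile case of ours. For agnostic density estimation and tolerant testing, robustness holds automatically, with $\kappa$ depending only on the accuracy.

The proofs have two components. The first is a tail bound for bounded U-statistics of order $m$ in $n$ samples. It replaces the factor $\sqrt{m/n}$ in Hoeffding's inequality by $m/n$, at the price of allowing a small shift in the distribution. The second is a reduction showing that *every* test with error $e^{-80/\rho^2}$ can be made $\rho$-replicable, with a constant-factor increase in sample size plus $O(1/\rho^2)$ samples.

**Related Work:** Aggregating by the center of a small ball that holds a majority of the outputs goes back to Nemirovski and Yudin [1], and is developed in [3, 4]. Kumar and Goldstein [12] apply this rule to the outputs of a function on randomly perturbed inputs. We use the rule and its factor-three analysis unchanged. Minsker [13] uses overlapping subsamples to sharpen the constant of the median-of-means estimator.

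Hoeffding's inequality for U-statistics [14] shows that overlapping subsamples do as well as disjoint ones. Its refinements for general kernels [15, 16] have constants that grow with $m$, or need $n$ to be at least of order $m^2$. Our bound is useful as soon as $n$ is a large multiple of $m$.

Conditioning on a few variables to make the rest nearly independent is a known technique. It appears in correlation rounding [17], in finite de Finetti theorems [18], and in Blanc and Valiant's comparison of adaptive and oblivious adversaries [19]. The resulting errors usually scale with the entropy of one variable. We charge them instead to the relative entropy per coordinate, which is only $\log(1/\delta)/n$ in our setting.

Privacy can be obtained from robustness to worst-case changes in the sample [20], or from accuracy on all large subsets of it [21]. We assume only correctness on i.i.d. data. Our stability arguments use the exponential mechanism [22], random thresholds [5], and the entropy proof of Chang's inequality [23]. The score to which we apply them is a soft analogue of Lasry–Lions regularization [24].

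## 2 Preliminaries and Notations

Samples lie in a standard Borel space $\mathcal X$, and outputs lie in a metric space $(\mathcal Y,d)$ with closed balls $\mathcal B(z,r)$. All sets and maps are assumed measurable. Algorithms may be randomized, and logarithms are natural.

A *task* consists of a family $\mathcal P$ of distributions on $\mathcal X$, with a target $\theta(P)\in\mathcal Y$ and a radius $r(P)\ge0$ for each $P\in\mathcal P$. A *testing problem* is a task with $\mathcal Y=\{0,1\}$ and $r=0$. An algorithm $A$ using $m$ samples is *$\kappa$-robust* if, for all $P\in\mathcal P$ and all $Q$ with $\mathrm{KL}(Q\|P)\le\kappa$,
$$\mathbb P_{S\sim Q^m}\big[d(A(S),\theta(P))>r(P)\big]\le\tfrac13 .$$

An algorithm is *$\varepsilon$-private* if replacing one sample changes the probability of any output event by a factor of at most $e^\varepsilon$. It is *$\rho$-replicable* if two runs with the same random seed, on independent samples from the same distribution, disagree with probability at most $\rho$. Replicability is required for every distribution on $\mathcal X$, including those outside $\mathcal P$.

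### 2.1 Entropy and Variance Inequalities

We use the chain rule, convexity and data processing for relative entropy, as well as Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. If $M$ has marginals $M_i$, then
$$\mathrm{KL}\Big(M\,\Big\|\,\bigotimes_i P_i\Big)=\mathrm{KL}\Big(M\,\Big\|\,\bigotimes_i M_i\Big)+\sum_i\mathrm{KL}(M_i\|P_i).\tag{1}$$
We also use the Efron–Stein inequality [25, Theorem 3.1]. If $H$ is a bounded function of independent variables, and each $H_i$ is a bounded function of all but the $i$th variable, then
$$\operatorname{Var}H\le\sum_i\mathbb E(H-H_i)^2.\tag{2}$$

## 3 Square-Root Amplification

For $f:\mathcal X^m\to[0,1]$, let $U_f(x_1,\dots,x_n)$ be the average of $f(x_{i_1},\dots,x_{i_m})$ over all ordered tuples of distinct indices. When $f$ is the failure probability of an algorithm, $U_f$ is its failure probability on a random subsample.

To bound the chance that $U_f$ is large, we condition on that event. The following lemma says that a short subsample then still looks i.i.d., from a distribution near $P$. A robust algorithm is unlikely to fail on such a subsample.

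**Lemma 1.** *Let $n\ge2m$ and $k=\lfloor n/(2m)\rfloor$. Let $\mu$ be an exchangeable distribution on $\mathcal X^n$ with $D=\mathrm{KL}(\mu\|P^n)<\infty$, and let $\mu_m$ be its marginal on $m$ coordinates. There is a random distribution $Q$ on $\mathcal X$ such that*
$$\mathbb E\,\mathrm{KL}(Q\|P)\le\frac{2D}{n}\qquad\text{and}\qquad\mathrm{TV}\big(\mu_m,\mathbb E[Q^m]\big)\le\frac1k\sqrt{\frac D2}.$$

The proof is in Appendix A. The lemma gives our main inequality.

**Theorem 1.** *Let $n\ge2m$, $k=\lfloor n/(2m)\rfloor$ and $\kappa,L>0$. Let $f:\mathcal X^m\to[0,1]$ satisfy $\mathbb E_{Q^m}f\le\gamma$ whenever $\mathrm{KL}(Q\|P)\le\kappa$. With probability at least $1-e^{-L}$ under $P^n$,*
$$U_f\le\gamma+\frac{2L}{\kappa n}+\frac1k\sqrt{\frac L2}.$$

*Proof.* Call the right side $u$, and suppose that $E=\{U_f>u\}$ has probability greater than $e^{-L}$. Let $\mu$ be $P^n$ conditioned on $E$. The event is symmetric, so $\mu$ is exchangeable. Also,
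$$D=\mathrm{KL}(\mu\|P^n)=\log\frac1{P^n(E)}<L.$$
Take $Q$ from Lemma 1. By Markov's inequality, $\mathrm{KL}(Q\|P)>\kappa$ with probability at most $2D/(\kappa n)$. Hence
$$u<\mathbb E_\mu U_f=\mathbb E_{\mu_m}f\le\mathbb E\big[\mathbb E_{Q^m}f\big]+\frac1k\sqrt{\frac D2}\le\gamma+\frac{2D}{\kappa n}+\frac1k\sqrt{\frac D2}\le u,$$
which is a contradiction. ∎

### 3.1 Computing the Amplified Output

A small number of random subsamples is enough to use Theorem 1.

> **Algorithm 1: Amplify**
>
> **Input:** samples $x_1,\dots,x_n$, an $m$-sample algorithm $A$, and $\delta\in(0,1)$.
>
> 1. Set $R=\lceil162\log(2/\delta)\rceil$.
> 2. Independently for $j=1,\dots,R$, draw a uniform tuple of $m$ distinct indices. Let $z_j$ be the output of $A$ on those samples.
> 3. Let $s_j$ be the least radius for which $\mathcal B(z_j,s_j)$ contains more than half of $z_1,\dots,z_R$.
> 4. Return a point $z_j$ with the least $s_j$.

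**Theorem 2.** *Let $A$ be $\kappa$-robust, let $L=\log(2/\delta)$, and suppose that*
$$n\ge\max\big\{2m\lceil13\sqrt L\,\rceil,\ 36L/\kappa\big\}.$$
*For every $P\in\mathcal P$, Algorithm 1 returns a point within $3r(P)$ of $\theta(P)$ with probability at least $1-\delta$.*

The proof is in Appendix B. The algorithm needs to know neither $\kappa$ nor $r(P)$. Like the median trick in a general metric, it makes $O(L)$ calls to $A$, computes $O(L^2)$ distances and loses a factor of three in accuracy. For tests there is no loss. For real outputs, returning the ordinary median gives error $r(P)$.

### 3.2 Stabilizing the Output

We now turn high confidence into replicability and privacy. Let $F$ be any algorithm using $n_0$ samples, let $\lambda\ge3$, and take
$$N=\max\{8n_0,\lceil64\lambda\rceil\}$$
samples. For $J\subseteq[N]$ and $V\subseteq\mathcal Y$, let $b_V(J)$ be the probability that $F$ outputs a point of $V$ when run on the first $n_0$ samples indexed by $J$. This probability is over the coins of $F$. Set $b_V(J)=0$ if $|J|<n_0$.

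Define an averaging operator and a score by
$$(T\varphi)(I)=2^{-|I|}\sum_{J\subseteq I}\varphi(J),\qquad H_V=\log T\left(\frac{1}{e^{-\lambda}+Tb_V}\right).$$
The value $H_V(I)$ depends only on the samples indexed by $I$. The inner average limits how much deleting a sample can lower the score. The outer average limits how much it can raise the score.

**Lemma 2.** *For every dataset and every $V$, the differences $\Delta_i=H_V([N]\setminus\{i\})-H_V([N])$ satisfy*
$$|\Delta_i|\le\log2\qquad\text{and}\qquad\sum_{i=1}^N\Delta_i^2\le5\lambda.$$

**Lemma 3.** *Suppose that $F$, on samples from $P$, outputs a point of $G\subseteq\mathcal Y$ with probability at least $1-e^{-2\lambda}$. With probability at least $1-2e^{-\lambda}$ under $P^N$, the following hold for all $V$ at once:*
$$V\supseteq G\ \Rightarrow\ H_V([N])\le\log4,\qquad V\cap G=\emptyset\ \Rightarrow\ H_V([N])\ge\lambda-\log2.$$

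Thus the score separates right from wrong answers by about $\lambda$, while its sensitivity is $O(1)$ and its standard deviation is $O(\sqrt\lambda)$. These lemmas and the next two theorems are proved in Appendices C–E.

**Theorem 3.** *Let $\rho\in(0,1]$. If a testing problem can be solved with $n_0$ samples and error $e^{-80/\rho^2}$, then it has a $\rho$-replicable test with*
$$\max\{8n_0,\lceil2560/\rho^2\rceil\}$$
*samples and error at most $2e^{-40/\rho^2}$. In particular, a $\kappa$-robust test with $m$ samples and $\kappa\le1$ yields a $\rho$-replicable test with $O(m/\rho+1/(\kappa\rho^2))$ samples.*

**Theorem 4.** *Let $\varepsilon,\beta,\kappa\in(0,1]$. Suppose that a task with constant radius $r$ has a $\kappa$-robust algorithm using $m$ samples. Let $Z\subseteq\mathcal Y$ be a finite set such that every target $\theta(P)$ is within $r$ of $Z$. Put $\Lambda=\varepsilon^{-1}\log(4|Z|/\beta)$. There is an $\varepsilon$-private algorithm that uses*
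$$O\big(m\sqrt\Lambda+\Lambda/\kappa\big)$$
*samples and returns a point within $7r$ of $\theta(P)$ with probability at least $1-\beta$.*

For tests, take $Z=\{0,1\}$, $r=0$ and $\beta=1/3$.

## 4 Robustness Requirements and Optimality

The robustness assumption does not narrow the scope of amplification. By Pinsker's inequality, any $m$-sample algorithm with failure probability $1/4$ is $1/(72m)$-robust. With this value of $\kappa$, our theorems recover the classical bounds.

Robustness is also necessary for high confidence. Suppose an algorithm uses $n$ samples and fails with probability at most $e^{-L}\le1/64$ under $P$. Let $q$ be the probability of the same failure event under $Q$. Data processing gives
$$qL-\log2\le n\,\mathrm{KL}(Q\|P),$$
so the algorithm is $L/(6n)$-robust.

For a testing problem, let $m(\kappa)$ be the least sample size of a $\kappa$-robust test. Let $n(L)$ be the least sample size that achieves error $e^{-L}$. The last observation and Theorem 2 give, for every testing problem and every $L\ge\log64$,
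$$\frac17\inf_{\kappa>0}\Big(m(\kappa)+\frac L\kappa\Big)\ \le\ n(L)\ \le\ C\inf_{\kappa>0}\Big(m(\kappa)\sqrt L+\frac L\kappa\Big),$$
where $C$ is an absolute constant. The next theorem shows that the factor $\sqrt L$ cannot be improved. Its lower bounds hold for all algorithms, whether or not they are black-box reductions.

**Theorem 5.** *There are absolute constants $c,m_0>0$ with the following property. For $0<\kappa\le1/50$ and $m\ge\max\{m_0,1/\kappa\}$, some testing problem on a finite domain has a $\kappa$-robust test with $m$ samples, and yet:*

1. *Error $e^{-L}\le1/4$ requires $c(m\sqrt L+L/\kappa)$ samples.*
2. *An $\varepsilon$-private test with error $1/3$ requires $c(m/\sqrt\varepsilon+1/(\kappa\varepsilon))$ samples.*
3. *For $\rho\le1/24$, a $\rho$-replicable test with error $1/3$ requires $c(m/\rho+1/(\kappa\rho^2))$ samples.*

In the main construction, the answer is revealed only by matching pairs of samples. A dataset of size $n$ contains about $(n/m)^2$ such pairs, which accounts for all three square roots. The proof is in Appendix F.

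## 5 Applications

In this section, $L=\log(2/\delta)$. By Pinsker's inequality, tolerance to shifts of size $\eta$ in total variation implies $2\eta^2$-robustness.

### 5.1 Agnostic Density Estimation

Let $\mathcal C$ be any class of distributions, and let $\mathrm{opt}(P)=\inf_{P'\in\mathcal C}\mathrm{TV}(P,P')$. Suppose a learner uses $m$ samples and, for every $P$, has error at most $a\cdot\mathrm{opt}(P)+\eta$ with probability $2/3$.

On samples from any $Q$ with $\mathrm{TV}(P,Q)\le\eta$, its output is within $a\cdot\mathrm{opt}(P)+(a+2)\eta$ of $P$ with probability $2/3$. Theorem 2 therefore gives three times this error, at confidence $1-\delta$, from
$$O\big(m\sqrt L+L/\eta^2\big)$$
samples. No assumption on $\mathcal C$ is needed.

The factor $\sqrt L$ is optimal for this task too. The class $\{P_h\}$ in Appendix F can be learned with error $10\cdot\mathrm{opt}(P)$ from $m$ samples. Its members are at distance at least $1/2$ from one another, so an estimate with error below $1/4$ identifies $h$. For $\delta\le1/4$, doing this at confidence $1-\delta$ takes $\Omega(\min\{m\sqrt L,m^2\})$ samples.

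### 5.2 Tolerant Testing

Fix any property of distributions. Suppose that $m$ samples suffice to distinguish total variation distance at most $\alpha_1+\eta$ from distance at least $\alpha_2-\eta$. The same test is $2\eta^2$-robust for the thresholds $\alpha_1$ and $\alpha_2$. For those thresholds, high confidence, privacy and replicability therefore cost, respectively,
$$O\Big(m\sqrt L+\frac L{\eta^2}\Big),\qquad O\Big(\frac m{\sqrt\varepsilon}+\frac1{\eta^2\varepsilon}\Big),\qquad O\Big(\frac m\rho+\frac1{\eta^2\rho^2}\Big)$$
samples.

### 5.3 Replicable Distribution Testing

The first part of Theorem 3 converts any high-confidence bound into a replicable bound. For example, consider testing whether a distribution on $[a]\times[b]$, with $a\ge b$, is a product or is $\alpha$-far from all products. By [7], error $\delta$ is achievable with
$$O\Big(\frac{a^{2/3}b^{1/3}L^{1/3}}{\alpha^{4/3}}+\frac{\sqrt{abL}+L}{\alpha^2}\Big)$$
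samples. Hence there is a $\rho$-replicable test with
$$O\Big(\frac{a^{2/3}b^{1/3}}{\alpha^{4/3}\rho^{2/3}}+\frac{\sqrt{ab}}{\alpha^2\rho}+\frac1{\alpha^2\rho^2}\Big)$$
samples. This rate was obtained up to logarithmic factors by a dedicated algorithm in [10]. The same substitution in the bounds of [6, 7] recovers the replicable rates for uniformity and closeness testing [9, 10, 11].

## 6 Conclusion

For an algorithm that tolerates distribution shift, the multiplicative cost of confidence, privacy and replicability is the square root of the cost of batching, and this is optimal. The confidence reduction only replaces disjoint batches with overlapping ones.

Our privacy and replicability reductions are statements about sample size, since evaluating their scores directly takes exponential time. It remains to find conditions under which the scores can be computed efficiently, and to extend the replicability result from tests to general outputs.

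## A Proof of Lemma 1

Let $(X_1,\dots,X_n)\sim\mu$. For $0\le j<n$, let $Q_j$ be the conditional law of $X_{j+1}$ given $X_1,\dots,X_j$. Put $a_j=\mathbb E\,\mathrm{KL}(Q_j\|P)\ge0$. The chain rule gives $\sum_ja_j=D$.

By exchangeability, $\mathbb E[Q_{j+1}\mid X_1,\dots,X_j]=Q_j$. Convexity then gives $a_{j+1}\ge a_j$. Since $km\le n/2$,
$$a_{km}\le\frac{D}{n-km}\le\frac{2D}n.$$
The $k$ differences $a_{t+m}-a_t$, for $t\in\{0,m,\dots,(k-1)m\}$, sum to at most $a_{km}$. Fix such a $t$ with $a_{t+m}-a_t\le2D/(nk)$, and set $Q=Q_t$. Then $\mathbb E\,\mathrm{KL}(Q\|P)=a_t\le2D/n$, which is the first claim.

Let $M$ be the conditional law of $(X_{t+1},\dots,X_{t+m})$ given $X_1,\dots,X_t$. By exchangeability, every marginal of $M$ equals $Q$, and $\mathbb E M=\mu_m$. By (1), the chain rule and $n\ge2mk$,
$$\mathbb E\,\mathrm{KL}(M\|Q^m)=\sum_{j=t}^{t+m-1}a_j-ma_t\le m(a_{t+m}-a_t)\le\frac{2mD}{nk}\le\frac D{k^2}.$$
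Pinsker's and Jensen's inequalities now give
$$\mathrm{TV}(\mu_m,\mathbb E[Q^m])\le\mathbb E\,\mathrm{TV}(M,Q^m)\le\frac1k\sqrt{\frac D2}.\qquad∎$$

## B Proof of Theorem 2

Write $\theta=\theta(P)$ and $r=r(P)$. Let $f(S)$ be the probability, over the coins of $A$, that $d(A(S),\theta)>r$. Theorem 1 shows that, with probability at least $1-\delta/2$,
$$U_f\le\tfrac13+\tfrac1{18}+\tfrac1{18}=\tfrac12-\tfrac1{18}.$$
Fix such a dataset. The outputs $z_j$ fall outside $\mathcal B(\theta,r)$ independently, each with probability $U_f$. By Hoeffding's inequality, more than half fall inside, except with probability $e^{-2R/18^2}\le\delta/2$.

In that case, every $z_j\in\mathcal B(\theta,r)$ has $s_j\le2r$. The selected ball therefore has radius at most $2r$. It holds a majority of the outputs, so it contains a point of $\mathcal B(\theta,r)$. Its center is thus within $3r$ of $\theta$. ∎

## C Proof of Lemma 2

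For any $\varphi\ge0$, keeping only the subsets that omit $i$ shows that
$$(T\varphi)(I\setminus\{i\})\le2(T\varphi)(I).\tag{3}$$
Let $w=1/(e^{-\lambda}+Tb_V)$, so that $1/2\le w\le e^\lambda$. Put
$$u_i=e^{\Delta_i}=\frac{(Tw)([N]\setminus\{i\})}{(Tw)([N])}.$$
Applying (3) to $w$ gives $u_i\le2$. Applying (3) to $b_V$ gives $w(J\setminus\{i\})\ge w(J)/2$ for every $J$. Averaging over $J\subseteq[N]$ gives $u_i\ge1/2$. This proves the first claim.

Let $\nu$ be the distribution on subsets of $[N]$ with $\nu(J)$ proportional to $w(J)$. Its density with respect to the uniform distribution is at most $2e^\lambda$. Moreover, $\nu(i\notin J)=u_i/2$. By (1) and Pinsker's inequality,
$$\lambda+\log2\ge\mathrm{KL}(\nu\|\mathrm{uniform})\ge\sum_i2\Big(\frac{u_i}2-\frac12\Big)^2=\frac12\sum_i(u_i-1)^2.$$
On $[1/2,2]$ we have $|\log u|\le(2\log2)|u-1|\le\sqrt2\,|u-1|$. Hence $\sum_i\Delta_i^2\le4(\lambda+\log2)\le5\lambda$, since $\lambda\ge3$. ∎

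## D Proof of Lemma 3

Let $g=1-b_G$ and $\xi=(TTg)([N])$. Two applications of $T$ retain each index independently with probability $1/4$, independently of the data. By Hoeffding's inequality, fewer than $n_0\le N/8$ indices remain with probability at most $e^{-N/32}\le e^{-2\lambda}$. Therefore $\mathbb E\xi\le2e^{-2\lambda}$. By Markov's inequality, $\xi\le e^{-\lambda}$ with probability at least $1-2e^{-\lambda}$. Assume this event.

If $V\supseteq G$, then $Tb_V\ge1-Tg$. For a uniform subset $J$ of $[N]$, the event $(Tg)(J)>1/2$ has probability at most $2\xi$. Thus
$$e^{H_V([N])}\le2+2\xi e^\lambda\le4.$$
If $V\cap G=\emptyset$, then $b_V\le g$. Jensen's inequality gives
$$e^{H_V([N])}\ge\frac1{e^{-\lambda}+\xi}\ge\frac{e^\lambda}2.\qquad∎$$

## E Proofs of Theorems 3 and 4

**Theorem 3.** Let $F$ be the given test, let $\lambda=40/\rho^2$, and put $H=H_{\{1\}}([N])$. Use the random seed to draw $\tau$ uniformly from $[\lambda/4,3\lambda/4]$. Output 1 exactly when $H\le\tau$. Since $\log4<\tau<\lambda-\log2$, Lemma 3 with $G=\{\theta(P)\}$ bounds the error by $2e^{-\lambda}$.

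For every distribution on $\mathcal X$, Lemma 2 and (2) give $\operatorname{Var}H\le5\lambda$. Let $H'$ be the score of an independent dataset. The two runs disagree only if $\tau$ lies between $H$ and $H'$. This has probability at most
$$\frac{\mathbb E|H-H'|}{\lambda/2}\le\frac{2\sqrt{10\lambda}}{\lambda}=\rho.$$
The last assertion follows by taking $F$ from Theorem 2. ∎

**Theorem 4.** Let $\lambda=3\Lambda$. Take $F$ from Theorem 2 with $\delta=e^{-2\lambda}$, so that $N=O(m\sqrt\Lambda+\Lambda/\kappa)$. For $z\in Z$, put $H_z=H_{\mathcal B(z,4r)}([N])$. Output $z$ with probability proportional to $e^{-\varepsilon H_z/3}$.

Two datasets that differ only in sample $i$ have the same scores once that sample is deleted. By Lemma 2, their full scores differ by at most $2\log2$. Each output probability therefore changes by a factor of at most $e^{(4\log2)\varepsilon/3}\le e^\varepsilon$.

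For accuracy, apply Lemma 3 with $G=\mathcal B(\theta(P),3r)$. Its conclusion fails with probability at most $2e^{-\lambda}\le\beta/2$. Otherwise, a point $z\in Z$ within $r$ of $\theta(P)$ has $H_z\le\log4$. Every point farther than $7r$ from $\theta(P)$ has $H_z\ge\lambda-\log2$. The probability of selecting such a point is at most
$$|Z|e^{-\varepsilon(\lambda-\log8)/3}\le2|Z|e^{-\varepsilon\Lambda}=\beta/2.\qquad∎$$

## F Proof of Theorem 5

We define two problems on disjoint domains and take their union. A shift of finite relative entropy stays within the support, so the first sample identifies which problem is being solved.

**The rare-symbol problem.** Let $p=8\kappa$. For $v\in\{0,1\}$, the distribution with answer $v$ puts mass $p$ on $v$ and mass $1-p$ on a blank symbol.

**The matching problem.** Let $s=\lfloor m/3\rfloor$ and $B=\lfloor s^2/400\rfloor$. For a table $h:\{0,1\}^B\to\{0,1\}$, let $P_h$ be uniform on the $2B$ points
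$$\big(b,\ \sigma,\ h|_{\{y\,:\,y_b=\sigma\}}\big),\qquad b\in[B],\ \sigma\in\{0,1\}.$$
The answer is the parity of all entries of $h$. We call $b$ the *bucket* of a sample. Two samples *match* if they have the same bucket and opposite values of $\sigma$.

A matching pair specifies a whole table. If two tables differ at $y$, then their points indexed by $(b,y_b)$ differ for every $b$. Their supports therefore share at most half of their points.

### F.1 A Robust Test

Consider the rare-symbol problem. For $q\le p$, the relative entropy of $\mathrm{Bernoulli}(q)$ with respect to $\mathrm{Bernoulli}(p)$ is at least $(p-q)^2/(2p)$. A shift of size $\kappa$ thus leaves mass at least $p/2$ on $v$. Since $m\ge1/\kappa$, the symbol $v$ appears with probability at least $1-e^{-4}$.

For the matching problem, we recover $h$ from any $Q$ with $\mathrm{TV}(Q,P_h)\le1/10$. This suffices because $\kappa\le1/50$. Take three groups of $s$ samples. Each matching pair between the first two groups supplies a candidate table. Return the candidate whose support contains the most samples of the third group, or any table if there is no candidate.

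Call a bucket *good* if both of its points in the support of $P_h$ have $Q$-mass at least $1/(4B)$. Every other bucket contributes at least $1/(4B)$ to the total variation distance. The number $B'$ of good buckets is therefore at least $B/2$.

For the analysis, mark samples independently so that each of these $2B'$ points is drawn and marked with probability exactly $1/(4B)$. Let $Y$ count the marked matching pairs that have $\sigma=0$ in the first group and $\sigma=1$ in the second. Only pairs that share a sample are dependent, so
$$\mathbb EY=\frac{s^2B'}{16B^2}\ge\frac{s^2}{32B},\qquad\operatorname{Var}Y\le\mathbb EY+\frac{2s^3B'}{64B^3}\le2\,\mathbb EY.$$
The last step uses $s\le2B$, which holds for large $m_0$. By Chebyshev's inequality, $h$ is a candidate except with probability $64B/s^2\le1/6$.

The support of $P_h$ has $Q$-mass at least $0.9$. The support of any other candidate has $Q$-mass at most $0.6$. There are at most $s^2$ candidates. By Hoeffding's inequality, all their empirical masses fall on the correct side of $3/4$, except with probability $s^2e^{-0.045s}$. This is at most $1/6$ for large $m_0$, so the total error is at most $1/3$.

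In the remaining subsections, $n$ is the sample size of an arbitrary test.

### F.2 Confidence

In the rare-symbol problem, all samples are blank with probability at least $e^{-2pn}$. Hence $e^{-L}\ge\frac12e^{-2pn}$. Since $L\ge\log4$, this gives $n\ge L/(4p)$.

In the matching problem, choose $h$ uniformly. If $n\le B$, the probability that no two samples match is at least
$$\prod_{i=0}^{n-1}\Big(1-\frac i{2B}\Big)\ge e^{-n^2/(2B)}.$$
On this event there is a $y$ with $y_{b_i}\ne\sigma_i$ for every sample $i$. The entry $h(y)$ is unseen, so the parity is uniform given the data. Hence $e^{-L}\ge\frac12e^{-n^2/(2B)}$. It follows that $n\ge\min\{B,\sqrt{BL}\}$.

If $n\ge B$, the first bound also gives $n\ge\sqrt{BL/(4p)}\ge\sqrt{BL}$. Since $B=\Theta(m^2)$, part 1 follows.

### F.3 Privacy

We use the coupling method of [8]. Suppose that datasets for the two answers, possibly drawn from mixtures, can be coupled with expected Hamming distance at most $W$. Their distance is at most $10W$ with probability at least $9/10$. Privacy and correctness then imply
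$$\tfrac23\le\tfrac13e^{10\varepsilon W}+\tfrac1{10},$$
so $W\ge1/(20\varepsilon)$. For the rare-symbol problem, we may take $W=pn$.

For the matching problem, first draw all the pairs $(b_i,\sigma_i)$. Choose $y$ so that $y_b=1-\sigma$ whenever only the value $\sigma$ occurs in bucket $b$. Draw $h$ uniformly among tables of even parity, and obtain $h'$ by flipping its entry at $y$. Given the pairs, $h'$ is uniform among tables of odd parity, so this is a valid coupling.

The two datasets differ only at samples that belong to a matching pair. We may therefore take $W=n^2/(2B)$. The two values of $W$ give part 2.

### F.4 Replicability

We connect the two answers by a path of distributions along which the acceptance probability changes slowly, in the manner of [5, 9, 10]. Two facts are needed.

First, let a random variable $\omega$ determine a set of $M\le n$ indices. Given $\omega$, let $\xi$ consist of independent $\mathrm{Bernoulli}(t)$ bits on those indices. Suppose that $a=\mathbb E\psi(\omega,\xi)$, where $\psi\in[0,1]$ and neither $\psi$ nor the law of $\omega$ depends on $t$. Differentiation and Cauchy–Schwarz give
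$$\Big|\frac{da}{dt}\Big|=\Big|\mathbb E\Big[\big(\psi-\tfrac12\big)\sum_i\frac{\xi_i-t}{t(1-t)}\Big]\Big|\le\frac12\sqrt{\frac{\mathbb EM}{t(1-t)}}.$$
With $t=\sin^2u$, the function $a$ is thus $\sqrt{\mathbb EM}$-Lipschitz in $u$.

Second, let $a:[0,u_0]\to[0,1]$ be a random $K$-Lipschitz function, where $u_0\le\pi/2$. Suppose that
$$\mathbb E\,a(u)(1-a(u))\le\rho\le\tfrac1{24}\ \text{ for all }u,\qquad|\mathbb Ea(u_0)-\mathbb Ea(0)|\ge\tfrac16.\tag{4}$$
The function $\Psi(a)=3a^2-2a^3$ satisfies $|\Psi(a)-a|\le a(1-a)$ and $\Psi'(a)=6a(1-a)$. Hence
$$\tfrac1{12}\le\big|\mathbb E\Psi(a(u_0))-\mathbb E\Psi(a(0))\big|\le6K\rho u_0,\qquad\text{so}\qquad K\ge\frac1{120\rho}.\tag{5}$$

**The rare-symbol problem.** Put mass $pt$ on 1, mass $p(1-t)$ on 0, and the rest on the blank. Let $a$ be the probability of output 1 for a fixed seed. Two runs disagree with probability $2a(1-a)$. Averaging over the seed gives (4) with $u_0=\pi/2$. The first fact, applied to the non-blank samples, gives $K=\sqrt{pn}$. Thus $n=\Omega(1/(\kappa\rho^2))$.

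**The matching problem.** Assume $n\le B/2$. For $y\in\{0,1\}^B$ and $t\in[0,1/2]$, define $P_{h,y,t}$ as follows. Draw $b$ uniformly, set $\sigma=y_b\oplus\xi$ with $\xi\sim\mathrm{Bernoulli}(t)$, and output the point of $P_h$ indexed by $(b,\sigma)$.

Fix $h$ and the seed, and choose $y$ uniformly. Let $\phi\in\{0,1\}$ be the output of the test. Put $g(y)=\mathbb E[\phi\mid y]$ and $a=\mathbb E\phi$.

We first bound the disagreement probability from below. Let $\omega=(b_1,\dots,b_n)$ and $g_\omega(y)=\mathbb E[\phi\mid\omega,y]$. The function $g_\omega$ depends only on the coordinates listed in $\omega$. For a nonempty $I\subseteq[B]$, its Fourier coefficient $\widehat{g_\omega}(I)$ is therefore nonzero with probability at most $n/B$. Since $g=\mathbb E_\omega g_\omega$, Cauchy–Schwarz and Parseval give
$$\operatorname{Var}g=\sum_{I\ne\emptyset}\big(\mathbb E_\omega\widehat{g_\omega}(I)\big)^2\le\frac nB\,\mathbb E_\omega\operatorname{Var}_y g_\omega\le\frac nB\operatorname{Var}\phi\le\frac12a(1-a).$$
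The disagreement probability, averaged over $y$, is thus
$$2\,\mathbb E[g(1-g)]=2a(1-a)-2\operatorname{Var}g\ge a(1-a).$$
This gives the first condition in (4), for any distribution of $h$.

Next we bound the Lipschitz constant. If a sample is alone in its bucket, its value of $\sigma$ is uniform and independent of the other samples, for every $t$. Only the noise bits of samples that share a bucket affect the law of the data. Their expected number is at most $n^2/B$, so we may take $K=n/\sqrt B$.

Finally, let $h$ be uniform among tables of a given parity. At $t=1/2$ the distribution is $P_h$. There, $\mathbb Ea\ge2/3$ for odd parity and $\mathbb Ea\le1/3$ for even parity. At $t=0$ the distribution does not depend on $h(y)$, and the other entries of $h$ are uniform under either parity. So $\mathbb Ea$ has the same value for both parities at $t=0$. For one of the two parities, the second condition in (4) therefore holds with $u_0=\pi/4$.

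By (5), $n\ge\min\{B/2,\sqrt B/(120\rho)\}$. If $n\ge B/2$, the rare-symbol bound $n=\Omega(1/\rho^2)$ also gives $n=\Omega(\sqrt B/\rho)$. Since $B=\Theta(m^2)$, part 3 follows. ∎
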